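# Exact Orders of Convergence of Differential Dynamic Programming for Optimal Control with Rank-Deficient Equality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The FilterDDP algorithm of Xu, Gould and Shames has a dual regularisation parameter, which is required for terminal, waypoint and redundant constraints. Its convergence theory covers only the case where this parameter is zero. We determine the best local order of convergence that any choice of the parameters can guarantee for the full-step iteration. The order is $3/2$ with the classical DDP Hessians, and it is the golden ratio $(1+\sqrt5)/2$ with the perturbed Hessians of FilterDDP. It becomes $2$ if, in addition, the multipliers are updated along the linearised trajectory. All three orders are attained by explicit rules under second-order sufficiency, with no constraint qualification. None can be improved, even on two-stage problems with one regular terminal constraint. For a fixed parameter $\delta$, the perturbed Hessians enlarge the guaranteed radius of convergence from order $\delta$ to order $\sqrt\delta$.

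## I. Introduction

Optimal control problems (OCPs) in robotics often constrain the state alone. For example, a quadrotor must pass through a waypoint, or a foot must land at a given location. Differential dynamic programming (DDP) is attractive for these tasks because its iterates obey the dynamics and come with a feedback policy. However, DDP resolves the constraints of each stage using the control of that stage, and a pure state constraint does not depend on that control.

FilterDDP [1] extends DDP to nonlinear equality constraints. Its local quadratic convergence [1] and its global convergence [2] are both proved assuming that each stage constraint has a Jacobian of full row rank with respect to the stage control. This is stronger than the linear independence constraint qualification (LICQ) for the OCP, and it fails for every terminal state constraint. The algorithm does have a device for this case, a dual regularisation $\delta$ inherited from IPOPT [3], but neither analysis covers it. Similar regularised systems are used inside an outer augmented Lagrangian loop in [4], [5]. Parilli et al. [6] instead treat endpoint constraints exactly with a second Riccati recursion, and report quadratic convergence.

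We ask how fast the regularised iteration can converge when $\delta$ is chosen as well as possible at every step. The answer depends on two design choices: 1) whether the second derivatives of the dynamics are weighted by the value gradient, as in classical DDP, or by the adjoint, as in [1] and, 2) whether the multiplier feedback is evaluated on the simulated or the linearised trajectory.

| Variant | Weight in the Hessians | Multiplier feedback | Best order | Attained by |
|---|---|---|---|---|
| U (unperturbed) | value gradient | simulated | $3/2$ | $\delta_k=\sqrt{E_k}$ |
| P (perturbed, FilterDDP) | adjoint | simulated | $\tau=\frac{1+\sqrt5}{2}$ | $\delta_0=\sqrt{E_0},\ \delta_{k+1}=\delta_k^{\tau}$ |
| PL (perturbed, linearised) | adjoint | linearised | $2$ | $\delta_k=E_k$ |

*Table I. Summary of Theorems 1 and 2. Here $E_k$ is the optimality error at iteration $k$.*

Without constraints, DDP, stagewise Newton and a hybrid of the two all converge quadratically [7]. Table I identifies a setting in which the Hessian perturbation of [1] changes the order itself. As in the local analysis of [1], we study full steps without primal regularisation.

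Several ingredients are known. The linear part of a perturbed step is a step of Wright's stabilised SQP method [8], which converges superlinearly under second-order sufficiency alone [9]. The rule $\delta_k=E_k$, Corollary 1 and estimates of the type in Proposition 2 come from that literature. Variant U is related to Tapia's diagonalised multiplier method [10], and a square-root rule with order $3/2$ appears in the exterior-point method of [11]. Our contributions are the analysis of the nonlinear feedback rollout as $\delta\to0$, the golden-ratio order, and lower bounds that hold for all choices of the parameters.

### A. Notation

Let $[N]=\{1,\dots,N\}$. Norms are Euclidean, gradients are column vectors, and subscripts $x,u$ denote partial derivatives at the current iterate. A superscript $+$ marks the next iterate. Constants in $O(\cdot)$ may depend on the OCP, including $N$, but not on the iterate or on $\delta$. The golden ratio $\tau$ satisfies $\tau(\tau-1)=1$.

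## II. Optimal Control with Rank-Deficient Constraints

In this section, we state the problem and the error measures used in the analysis.

### A. Problem Formulation

We study the OCP

$$
\begin{array}{rl}
\text{minimise} & \sum_{t=1}^N \ell^t(x_t,u_t)\\
\text{subject to} & x_1=\hat x_1,\quad x_{t+1}=f^t(x_t,u_t)\ \text{ for } t\in[N-1],\\
& c^t(x_t,u_t)=0\ \text{ for } t\in[N].
\end{array}\tag{1}
$$

The dimensions $n_x,n_u,n_c$ of the state, control and constraint may vary with $t$. We make no assumption on the rank of $c^t_u$.

### B. Optimality Conditions

The dynamics determine the states from $\mathbf u=(u_1,\dots,u_N)$. Let $F(\mathbf u)$ be the resulting cost, $g(\mathbf u)$ the stacked constraint values and $G$ the Jacobian of $g$. For multipliers $\phi=(\phi_1,\dots,\phi_N)$, define

$$
\mathcal L(\mathbf u,\phi)=F(\mathbf u)+\phi^\top g(\mathbf u),\qquad E=\|\nabla_{\mathbf u}\mathcal L\|+\|g\|. \tag{2}
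$$

The Karush-Kuhn-Tucker (KKT) conditions are $E=0$. Fix a KKT point $(\mathbf u^\star,\phi^\star)$, and let $G^\star$ and $W^\star$ be the values of $G$ and $\nabla^2_{\mathbf{uu}}\mathcal L$ there. The multipliers of $\mathbf u^\star$ form the affine set $\Phi^\star=\phi^\star+\ker G^{\star\top}$. With $\Pi$ the orthogonal projector onto the range of $G^\star$, the primal and dual errors are

$$
p=\|\mathbf u-\mathbf u^\star\|,\qquad q=\operatorname{dist}(\phi,\Phi^\star)=\|\Pi(\phi-\phi^\star)\|.
$$

## III. Dual-Regularised FilterDDP

We now describe one iteration with parameter $\delta>0$, starting from a dynamically feasible iterate. Let $L^t=\ell^t+\phi_t^\top c^t$. Terms containing $f^N$ are omitted.

### A. Backward Pass

Set $\lambda_{N+1}$, $V_x^{N+1}$ and $P_{N+1}$ to zero. The weight $\nu_t$ is either the value gradient $V^t_x$ or the adjoint $\lambda_t$. For $t=N,\dots,1$, let

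$$
Q_x^t=L_x^t+f_x^{t\top}V_x^{t+1},\qquad Q_u^t=L_u^t+f_u^{t\top}V_x^{t+1},
$$

$$
D_t=\nabla^2_{(x,u)}\big(L^t+\nu_{t+1}^\top f^t\big),\qquad
\begin{bmatrix}C_t&B_t^\top\\ B_t&H_t\end{bmatrix}=D_t+\begin{bmatrix}f^t_x&f^t_u\end{bmatrix}^\top P_{t+1}\begin{bmatrix}f^t_x&f^t_u\end{bmatrix}. \tag{3}
$$

Solve

$$
K_t\begin{bmatrix}\alpha_t&\beta_t\\ \psi_t&\omega_t\end{bmatrix}=-\begin{bmatrix}Q_u^t&B_t\\ c^t&c_x^t\end{bmatrix},\qquad K_t=\begin{bmatrix}H_t&c_u^{t\top}\\ c_u^t&-\delta I\end{bmatrix}, \tag{4}
$$

and update

$$
V_x^t=Q_x^t+\beta_t^\top Q_u^t+\omega_t^\top c^t,\qquad \lambda_t=L_x^t+f_x^{t\top}\lambda_{t+1},\qquad P_t=C_t+B_t^\top\beta_t+c_x^{t\top}\omega_t. \tag{5}
$$

*Differences to [1].* By (4),

$$P_t=C_t+\beta_t^\top H_t\beta_t+B_t^\top\beta_t+\beta_t^\top B_t+\delta\,\omega_t^\top\omega_t.$$

The formula printed in [1] lacks the last term, which vanishes in the setting analysed there. The term is needed here. For the cost $u^2/2$, dynamics $x_2=u$ and constraint $x_2=0$, omitting it gives $u^+=-\phi-u/\delta$ and $\phi^+=\phi+u^+/\delta$. This linear map has determinant $-1/\delta$, so it is unstable for $\delta<1$.

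### B. Forward Pass

The states and controls are simulated using

$$
x_1^+=\hat x_1,\qquad u_t^+=u_t+\alpha_t+\beta_t(x_t^+-x_t),\qquad x_{t+1}^+=f^t(x_t^+,u_t^+). \tag{6}
$$

The multipliers follow one of the rules

$$
\phi_t^+=\phi_t+\psi_t+\omega_t(x_t^+-x_t), \tag{7a}
$$

$$
\phi_t^+=\phi_t+\psi_t+\omega_t\xi_t,\qquad \xi_1=0,\quad \xi_{t+1}=f_x^t\xi_t+f_u^t(\alpha_t+\beta_t\xi_t). \tag{7b}
$$

Variant U uses $\nu=V_x$ and (7a). Variant P uses $\nu=\lambda$ and (7a), as in [1]. Variant PL uses $\nu=\lambda$ and (7b).

We say that $K_t$ has the *correct inertia* if it has $n_u$ positive and $n_c$ negative eigenvalues. In that case FilterDDP needs no primal regularisation. An iteration is *admissible* if $0<\delta\le1$ and every $K_t$ has the correct inertia. A run is admissible if all its iterations are.

*Differences to [5].* The method of [5] uses a linear rollout for all variables. Rule (7b) uses it only for the multipliers, so the iterates remain dynamically feasible. It requires no further factorisations or function evaluations.

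### C. The Model Minimised by the Backward Pass

Fix $t$. Given $\xi$ and $d=(d_t,\dots,d_N)$, set $\xi_t=\xi$ and $\xi_{s+1}=f^s_x\xi_s+f^s_ud_s$, and define

$$
m_t(\xi,d)=\sum_{s=t}^N\Big(L_x^{s\top}\xi_s+L_u^{s\top}d_s+\tfrac12\begin{bmatrix}\xi_s\\ d_s\end{bmatrix}^\top D_s\begin{bmatrix}\xi_s\\ d_s\end{bmatrix}+\tfrac1{2\delta}\|c^s+c_x^s\xi_s+c_u^sd_s\|^2\Big).
$$

Eliminating the $\xi_s$ yields matrices $T_t,S_t,W_t,X_t$ such that

$$
m_t=\lambda_t^\top\xi+r_t^\top d+\tfrac12\xi^\top T_t\xi+d^\top S_t\xi+\tfrac12d^\top W_td+\tfrac1{2\delta}\|g_t+X_t\xi+G_td\|^2. \tag{8}
$$

Here $r_t$, $g_t$ and $G_t$ are the blocks of $\nabla_{\mathbf u}\mathcal L$, $g$ and $G$ indexed by the stages $t,\dots,N$.

If $\nu=\lambda$, then $W_t$ is the corresponding principal block of $\nabla^2_{\mathbf{uu}}\mathcal L$, as in [12]. To see this, write $\mathcal L=\sum_s\big(L^s+\lambda_{s+1}^\top(f^s-x_{s+1})\big)$ with $\lambda$ frozen. By (5), its partial derivatives in $x_2,\dots,x_N$ vanish at the current iterate. Hence the second derivatives of the states drop out of the chain rule. For general $\nu$, and iterates in a bounded set, $W_t$ differs from this block by $O(\max_{s>t}\|\nu_s-\lambda_s\|)$.

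**Proposition 1.** *Suppose $K_{t+1},\dots,K_N$ have the correct inertia. Then $K_t$ has the correct inertia if and only if $\hat W_t=W_t+G_t^\top G_t/\delta\succ0$. In that case, for every $\xi$, the linear rollout $d_s=\alpha_s+\beta_s\xi_s$, $\eta_s=\psi_s+\omega_s\xi_s$ solves*

$$
W_td+G_t^\top\eta=-r_t-S_t\xi,\qquad G_td-\delta\eta=-g_t-X_t\xi. \tag{9}
$$

*The solution for $\xi=0$ satisfies*

$$
V_x^t-\lambda_t=S_t^\top d+X_t^\top\eta. \tag{10}
$$

*Proof.* We use backward induction, with the additional claim that $\min_d m_t(\xi,d)$ has gradient $V_x^t+P_t\xi$. The claim is trivial at $N+1$. By the inductive hypothesis, minimising $m_t$ over $d_{t+1},\dots,d_N$ leaves, up to a constant,

$$
Q_x^{t\top}\xi+Q_u^{t\top}d_t+\tfrac12\xi^\top C_t\xi+d_t^\top B_t\xi+\tfrac12d_t^\top H_td_t+\tfrac1{2\delta}\|c^t+c_x^t\xi+c_u^td_t\|^2.
$$

Its Hessian in $d_t$ is $H_t+c_u^{t\top}c_u^t/\delta$. This is the Schur complement both of $\hat W_{t+1}\succ0$ in $\hat W_t$ and of $-\delta I$ in $K_t$, which proves the equivalence.

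With $\eta_t=(c^t+c_x^t\xi+c_u^td_t)/\delta$, stationarity in $d_t$ and (4) give $d_t=\alpha_t+\beta_t\xi$ and $\eta_t=\psi_t+\omega_t\xi$. The gradient in $\xi$ at this minimiser is $Q_x^t+C_t\xi+B_t^\top d_t+c_x^{t\top}\eta_t$. It equals $V_x^t+P_t\xi$, because symmetry of $K_t$ gives

$$B_t^\top\alpha_t+c_x^{t\top}\psi_t=\beta_t^\top Q_u^t+\omega_t^\top c^t.$$

Finally, (9) is stationarity of (8) in $d$, and (10) follows by differentiating (8) in $\xi$. ∎

## IV. Convergence Analysis

In this section, we prove that the orders in Table I are attained. We first bound the solutions of (9), then estimate one iteration, and finally choose the parameters.

**Assumptions 1.**

- (1A) The functions $\ell^t,f^t,c^t$ have locally Lipschitz second derivatives.
- (1B) $W^\star$ is positive definite on $\ker G^\star$.

No constraint qualification is imposed, so $\Phi^\star$ may be unbounded and ranks may change near $\mathbf u^\star$.

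Let $W_t^\star,G_t^\star$ be the blocks of $W^\star,G^\star$ for stages $t,\dots,N$. Earlier constraints do not depend on later controls, so a vector in $\ker G_t^\star$ padded with zeros lies in $\ker G^\star$. Thus every pair $(W_t^\star,G_t^\star)$ satisfies (1B). The next result therefore applies to each pair, with its own projector.

**Proposition 2.** *Under (1B), there is $\epsilon>0$ with the following property. Let $W$ be symmetric and let $j=\|G-G^\star\|$. If $\|W-W^\star\|$, $\delta$ and $j^2/\delta$ are at most $\epsilon$, then $W+G^\top G/\delta\succ0$, and the solution of*

$$
Wd+G^\top\eta=a,\qquad Gd-\delta\eta=b \tag{11}
$$

*satisfies*

$$
\|d\|+\|\Pi\eta\|=O\big(\|a\|+(1+j/\delta)\|b\|\big),\qquad \|(I-\Pi)\eta\|\le\frac{j\|d\|+\|b\|}{\delta}. \tag{12}
$$

*Proof.* Since $\|Gd\|^2\ge\frac12\|G^\star d\|^2-j^2\|d\|^2$,

$$W+G^\top G/\delta\succeq W^\star+G^{\star\top}G^\star/(2\epsilon)-2\epsilon I.$$

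By (1B) and Finsler's lemma, $W^\star+\varkappa G^{\star\top}G^\star\succ0$ for some $\varkappa>0$. Hence the right-hand side is positive definite for small $\epsilon$.

Applying $I-\Pi$ to the second equation of (11), and using $(I-\Pi)G^\star=0$, gives the second bound in (12).

By (1B), the map $(d,\eta)\mapsto(W^\star d+G^{\star\top}\eta,\ G^\star d)$ vanishes exactly when $d=0$ and $\Pi\eta=0$. Hence there is $M_0$ such that, for all $d$ and $\eta$,

$$
\|d\|+\|\Pi\eta\|\le M_0\big(\|W^\star d+G^{\star\top}\eta\|+\|G^\star d\|\big). \tag{13}
$$

From (11), the bound already proved and $G^\star=\Pi G^\star$, we obtain

$$
\begin{aligned}
\|W^\star d+G^{\star\top}\eta\|&\le\|a\|+\epsilon\|d\|+j\|\Pi\eta\|+j(j\|d\|+\|b\|)/\delta,\\
\|G^\star d\|&\le\|b\|+\delta\|\Pi\eta\|+j\|d\|.
\end{aligned}
$$

Since $j\le\epsilon$, the terms in $d$ and $\Pi\eta$ sum to at most $3\epsilon(\|d\|+\|\Pi\eta\|)$. They are absorbed into the left of (13) when $6M_0\epsilon\le1$. ∎

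**Corollary 1.** *Near $(\mathbf u^\star,\phi^\star)$, we have $E=O(p+q)$ and $p+q=O(E)$.*

*Proof.* The first bound holds because $E$ is locally Lipschitz and vanishes on $\{\mathbf u^\star\}\times\Phi^\star$. For the second, apply (13) to $(\mathbf u-\mathbf u^\star,\phi-\phi^\star)$. Taylor's theorem gives $p+q\le M_0E+O\big(p\,(p+\|\phi-\phi^\star\|)\big)$, and the last term is absorbed. ∎

We now estimate one iteration. Define

$$
\begin{array}{lll}
h=p/\delta, & \rho=\delta q+p^2/\delta & \text{for U},\\
h=p^2/\delta, & \rho=(\delta+p)(q+p^2/\delta) & \text{for P and PL}.
\end{array}
$$

**Proposition 3.** *Under Assumptions 1, there are $\epsilon\in(0,1)$ and $M\ge1$ such that, if $\delta$, $h$ and $\|\phi-\phi^\star\|$ are at most $\epsilon$, then the iteration is admissible and*

$$
p^+\le M\rho,\qquad q^+\le\begin{cases}M\rho&\text{for U and PL},\\ M(\rho+p^2/\delta)&\text{for P},\end{cases}\qquad \|\phi^+-\phi\|\le M(q+p^2/\delta). \tag{14}
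$$

*Proof.* In every variant, $p$, $q$ and $p^2/\delta$ are at most $\epsilon$. Let $\Gamma=1+p/\delta$, and note that $\Gamma\le2$ for U. We have $G_t-G_t^\star=O(p)$, $r_t=O(p+q)$ and $g_t=O(p)$.

*a) Backward pass.* By Sec. III-C,

$$
W_t-W_t^\star=O\Big(p+\|\phi-\phi^\star\|+\max_{s>t}\|\nu_s-\lambda_s\|\Big).
$$

The matrices $S_t$ and $X_t$ are bounded whenever the quantity in parentheses is. For P and PL, Propositions 1 and 2 therefore give admissibility for small $\epsilon$.

For U, we prove by backward induction that $K_t$ has the correct inertia and

$$
V_x^t-\lambda_t=O(q+p/\delta). \tag{15}
$$

If this holds at all later stages, then $W_t-W_t^\star=O(\epsilon)$, so $K_t$ has the correct inertia for small $\epsilon$. Applying (12) to (9) with $\xi=0$ gives $d=O(p+q)$ and $\eta=O(q+p/\delta)$. Now (10) yields (15). The induction reduces $\epsilon$ at most $N$ times.

*b) Closed-loop gains.* For $s\ge t$, let

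$$\Psi_{s,t}=(f_x^{s-1}+f_u^{s-1}\beta_{s-1})\cdots(f_x^t+f_u^t\beta_t),\qquad \Psi_{t,t}=I.$$

Subtract the solution of (9) at $0$ from the solution at a unit vector $\xi$. The difference has blocks $\beta_s\Psi_{s,t}\xi$ and $\omega_s\Psi_{s,t}\xi$, and it solves (11) with bounded $a$ and $b$. Since $p\Gamma=O(1)$, (12) gives

$$
\beta_s\Psi_{s,t}=O(\Gamma),\qquad \omega_s\Psi_{s,t}=O(1/\delta),\qquad \Psi_{s,t}=O(\Gamma). \tag{16}
$$

The last bound follows from the first and $\Psi_{s+1,t}=f_x^s\Psi_{s,t}+f_u^s\beta_s\Psi_{s,t}$.

*c) Linear rollout.* Let $(d,\eta)$ solve (9) for $t=1$ and $\xi=0$. Let $e=\mathbf u-\mathbf u^\star$, let $\hat\phi$ be the point of $\Phi^\star$ nearest to $\phi$, and set $\tilde\eta=\phi+\eta-\hat\phi$. Then $(e+d,\tilde\eta)$ solves (11) with $W=W_1$ and

$$
a=W_1e-\nabla_{\mathbf u}\mathcal L(\mathbf u,\hat\phi),\qquad b=Ge-g-\delta(\phi-\hat\phi).
$$

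Since $(\mathbf u^\star,\hat\phi)$ is a KKT point, Taylor's theorem gives $b=O(p^2+\delta q)$. It also gives $a=O(p^2+pq)$ for P and PL and, using (15), $a=O(pq+p^2/\delta)$ for U. Note that

$$\Gamma(p^2+\delta q)=(\delta+p)(q+p^2/\delta).$$

Thus in every variant (12) yields

$$
\|e+d\|+\|\Pi\tilde\eta\|=O(\rho). \tag{17}
$$

Let $\Delta=p+\delta q$. Then $\rho=O(\Delta)$, and so $d=O(\Delta)$. The second bound in (12), together with $\rho=O(q+p^2/\delta)$, now gives

$$
\eta=O(q+p^2/\delta). \tag{18}
$$

*d) Nonlinear rollout.* Let $\zeta_t=x_t^+-x_t-\xi_t$, with $\xi_t=O(\Delta)$ as in (7b). By (6), $u_t^+-u_t=d_t+\beta_t\zeta_t$. Therefore

$$
\zeta_t=\sum_{i<t}\Psi_{t,i+1}R_i,
$$

where $R_i$ is the remainder of the first-order Taylor expansion of $f^i$ between $(x_i,u_i)$ and $(x_i^+,u_i^+)$.

Suppose $(x_i^+-x_i,\ u_i^+-u_i)=O(\Delta)$ for all $i<t$. Then $R_i=O(\Delta^2)$, and (16) gives

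$$
\zeta_t=O(\Gamma\Delta^2),\qquad \beta_t\zeta_t=O(\Gamma\Delta^2),\qquad \omega_t\zeta_t=O(\Delta^2/\delta). \tag{19}
$$

Since $\Gamma\Delta=O(1)$, the supposition also holds for $i=t$. By induction, (19) holds for all $t$.

Finally, $\Gamma\Delta^2=O(\rho)$ and $\Delta^2/\delta=O(p^2/\delta+\delta q)$. Hence $\mathbf u^+=\mathbf u+d+O(\rho)$. Under (7b), $\phi^+=\phi+\eta$, while under (7a), $\phi^+=\phi+\eta+O(p^2/\delta+\delta q)$. Combining these with (17) and (18) proves (14). ∎

**Remark 1.** For P, the multiplier gain magnifies the rollout error $p^2$ by $1/\delta$. With $\delta\approx p\le q$, (14) reads $p^+\lesssim pq$ and $q^+\lesssim p$. This suggests the recursion $p_{k+1}\approx p_kp_{k-1}$ of the secant method, whose order is $\tau$.

We can now state our first main result. From here on, a subscript $k$ denotes the iteration number.

**Theorem 1.** *Under Assumptions 1, start sufficiently close to $(\mathbf u^\star,\phi^\star)$ and choose $\delta_k$ as in Table I, stopping if $E_k=0$. Then the run is admissible and converges to $(\mathbf u^\star,\phi^\infty)$ for some $\phi^\infty\in\Phi^\star$. Furthermore,*

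- *for U, $\ p_{k+1}+q_{k+1}=O\big((p_k+q_k)^{3/2}\big)$;*
- *for P, $\ p_k\le\delta_0^{\tau^k}$ and $\|\phi_k-\phi^\infty\|=O\big(\delta_0^{\tau^{k-1}}\big)$;*
- *for PL, $\ p_{k+1}+q_{k+1}=O\big((p_k+q_k)^2\big)$.*

*Proof.* For U and PL, Corollary 1 shows that $\delta$ is comparable to $\sqrt{p+q}$ and $p+q$, respectively. In both cases $h=O(\delta)$, so Proposition 3 applies. It gives the stated one-step bounds and $\phi^+-\phi=O(p+q)$.

For a close enough start, $p+q$ at least halves at each step, and the multipliers move by $O(p_0+q_0)$ in total. By induction, the hypotheses of Proposition 3 and Corollary 1 persist. The multipliers converge, and the limit lies in $\Phi^\star$ because $q_k\to0$.

For P, let $a_1=1/(6M^2)$ and $a_2=a_1/(3M)$. We prove by induction that

$$
p_k\le a_1\delta_k,\qquad q_k\le a_2\delta_k^{\tau-1},\qquad \|\phi_k-\phi^\star\|\le\epsilon. \tag{20}
$$

The base case holds for a close enough start, since $p_0+q_0=O(\delta_0^2)$. Suppose (20) holds up to $k$. For small $\delta_0$, Proposition 3 applies and

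$$\rho_k\le2\delta_k\big(a_2\delta_k^{\tau-1}+a_1^2\delta_k\big)\le3a_2\delta_k^\tau.$$

Using $Ma_1^2=a_2/2$, we obtain

$$
p_{k+1}\le3Ma_2\delta_k^\tau=a_1\delta_{k+1},\qquad
q_{k+1}\le\big(3M\delta_k^{\tau-1}+\tfrac12\big)a_2\delta_k\le a_2\delta_k=a_2\delta_{k+1}^{\tau-1}.
$$

Also, $\phi_{i+1}-\phi_i=O(\delta_i^{\tau-1})$ for $i\le k$. These increments sum to $O(\delta_0^{\tau-1})$, which completes the induction. Summing them over $i\ge k$ gives the dual estimate, since $\delta_k^{\tau-1}=\delta_0^{\tau^{k-1}}$. ∎

## V. Optimality of the Orders

In this section, we show that no choice of parameters improves Theorem 1. The parameters may even be chosen with knowledge of the solution.

### A. A Family of Two-Stage Problems

Given polynomials $F,g:\mathbb R^2\to\mathbb R$ and a symmetric matrix $R$, let $N=2$ and write $u=u_1=(y,z)$. Stage 1 has cost $F(u)$, no constraint, and dynamics

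$$
x_2=\big(u,\ \tfrac12u^\top Ru\big)\in\mathbb R^2\times\mathbb R.
$$

Writing $x_2=(x',x'')$, stage 2 has the terminal constraint

$$
c^2=g(x')+x''-\tfrac12x'^\top Rx'=0.
$$

Its cost is $u_2^2/2$, so $u_2$ decouples and is ignored. The OCP amounts to minimising $F(u)$ subject to $g(u)=0$.

At stage 2, (4) and (5) give $\omega_2=c^2_x/\delta$ and $V_x^2-\lambda_2=(g/\delta)(c_x^{2})^\top$. The last entry of $c_x^2$ is $1$, and $\zeta_2=(0,\frac12d^\top Rd)$ for $d=u^+-u$. By Proposition 1, with $\tilde\phi=\phi+\eta$, an iteration solves

$$
Wd+\nabla F+\tilde\phi\,\nabla g=0,\qquad g+\nabla g^\top d=\delta(\tilde\phi-\phi), \tag{21}
$$

where

$$
W=\nabla^2F+\phi\nabla^2g+\begin{cases}(g/\delta)R&\text{for U},\\0&\text{for P, PL},\end{cases}
\qquad
\phi^+=\tilde\phi+\begin{cases}d^\top Rd/(2\delta)&\text{for U, P},\\0&\text{for PL}.\end{cases}
$$

The inertia is correct exactly when $W+\nabla g\nabla g^\top/\delta\succ0$.

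### B. Lower Bounds

**Theorem 2.** *Let $\theta=3/2$, $\tau$ or $2$ for U, P or PL, respectively. For each variant, there is an OCP in the above family, with a solution satisfying Assumptions 1 and LICQ, and an open set of starting points whose closure contains that solution, such that the following holds. For every admissible run from this set which converges to the solution, there is $\sigma\in(0,1)$ with*

$$
p_k\ge\sigma^{\theta^k}\qquad\text{for all large }k.
$$

*Proof.* Each example has the solution $u^\star=0$, $\phi^\star=0$, with $\nabla^2F(0)\succ0$ and $\nabla g(0)\ne0$. In each case we give an open set which is invariant under admissible iterations, and a positive function $\Lambda$ on it. Whenever $|y|,|z|,|\phi|\le1$, this function satisfies

$$
\Lambda\le p,\qquad \Lambda^+\ge b\Lambda^\theta, \tag{22}
$$

where $b\in(0,1)$ does not depend on $\delta$. This suffices: $\tilde\Lambda=b^{1/(\theta-1)}\Lambda$ then satisfies $\tilde\Lambda_{k+1}\ge\tilde\Lambda_k^\theta$ and $p_k\ge\tilde\Lambda_k>0$ for all large $k$.

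*a) Variant P.* Take $F=\frac12(y^2+z^2)$, $g=-y-\frac12z^2$ and $R=I$. Define

$$
\chi=\phi-\tfrac12z^2,\qquad \Omega=(1+\delta)(1-\phi)+z^2.
$$

The matrix $W+\nabla g\nabla g^\top/\delta$ has a positive first diagonal entry and determinant $\Omega/\delta$. The inertia is therefore correct exactly when $\Omega>0$.

For $z\neq0$, write $d=(y^+-y,\ -\kappa z)$. Then (21) becomes

$$
\tilde\phi=y^+,\qquad \kappa(1-\phi)=1-y^+,\qquad (1+\delta)y^+=\delta\phi+\big(\kappa-\tfrac12\big)z^2. \tag{23}
$$

Eliminating $y^+$ gives $\kappa$, and we obtain

$$
\kappa=1+\frac\chi\Omega,\qquad z^+=-\frac{\chi z}{\Omega},\qquad \phi^+=y^++\frac{(y^+-y)^2+\kappa^2z^2}{2\delta}. \tag{24}
$$

Consider the set where $y>0$, $z\ne0$ and $\chi>0$. There $\kappa>1$, so $z^+\ne0$ and $\kappa^2z^2\ge z^2+(z^+)^2$. Since $\delta\le1$, (23) and (24) yield

$$
y^+\ge\frac{\delta\chi}{2},\qquad \chi^+\ge y^++\frac{(y^+-y)^2+z^2}{2\delta}.
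$$

Thus the set is invariant.

Now let $|y|,|z|,|\phi|\le1$, so that $\chi\le1$ and $\Omega\le3$. Then $|z^+|\ge\chi|z|/3$. Moreover, $\delta$ cancels from the product

$$
\chi^+y^+\ \ge\ (y^+)^2+\frac\chi4\big((y^+-y)^2+z^2\big)\ \ge\ \frac\chi8(y^2+z^2)\ \ge\ \frac\chi8\,y^\tau|z|^{2-\tau},
$$

where we used $(y^+)^2+(y^+-y)^2\ge y^2/2$. For $\Lambda=\chi y|z|^{\tau-1}$, it follows that

$$
\Lambda^+\ge\tfrac1{24}\chi^\tau y^\tau|z|=\tfrac1{24}\Lambda^\tau.
$$

*b) Variant U.* Take $F=\frac12(y^2+z^2)$, $g=-y$ and $R=\operatorname{diag}(0,1)$. With $\mu=y/\delta$, we have $W=\operatorname{diag}(1,1-\mu)$. The inertia is correct exactly when $\mu<1$. Solving (21) gives

$$
y^+=\frac{\delta\phi}{1+\delta},\qquad z^+=-\frac{\mu z}{1-\mu},\qquad \phi^+=y^++\frac{z^2}{2\delta(1-\mu)^2}.
$$

The set where $y>0$, $\phi>0$ and $z\ne0$ is invariant. On it,

$$
y^+\ge\tfrac12\delta\phi,\qquad |z^+|\ge y|z|/\delta,\qquad \phi^+\ge\tfrac12\max\{\delta\phi,\ z^2/\delta\}.
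$$

For $\Lambda=y^4\phi^5z^6$, the powers of $\delta$ again cancel:

$$
\Lambda^+\ge2^{-9}\,(\delta\phi)^4\,(\delta\phi)^{7/2}\Big(\frac{z^2}{\delta}\Big)^{3/2}\Big(\frac{y|z|}{\delta}\Big)^6=2^{-9}\Lambda^{3/2}.
$$

*c) Variant PL.* Take $F=\frac12(y^2+z^2)+\frac13z^3$, $g=-y$ and $R=0$. The variable $z$ follows Newton's method, $z^+=z^2/(1+2z)$. On the invariant set $z>0$, (22) holds with $\Lambda=z$ and $b=1/3$. ∎

**Remark 2.** Rule (7b) does not give order 2 without the Hessian perturbation. Consider the fourth combination, $\nu=V_x$ with (7b). The proofs in Sec. IV for U still apply, so order $3/2$ is attained.

For a bound in the other direction, take $F=\frac12(3y^2+z^2)$, $g=-y$ and $R=I$. Correct inertia forces $\mu=y/\delta<1$, and (21) gives

$$
\big(1+\delta(3-\mu)\big)y^+=\delta\phi-y^2,\qquad \phi^+=(3-\mu)y^++y^2/\delta.
$$

The set $\phi>2y>0$ is invariant. On it, $y^+\ge\delta\phi/8\ge y\phi/8$ and $y^+\phi^+\ge\phi y^2/8$. Hence $\Lambda=y\phi^{\tau-1}$ satisfies

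$$\Lambda^+=(y^+)^{2-\tau}(y^+\phi^+)^{\tau-1}\ge\Lambda^\tau/8.$$

The best order of this combination therefore lies in $[3/2,\tau]$. We have not determined its exact value.

## VI. Extension for a Fixed Regularisation

An implementation may keep $\delta$ at a small constant value. In that case the Hessian perturbation affects how close to the solution the iteration must start.

**Theorem 3.** *Under Assumptions 1, there are $a,\bar\delta>0$ such that the following holds for every fixed $\delta\le\bar\delta$. Suppose $\|\phi_0-\phi^\star\|\le a$ and*

$$
p_0\le a\delta\quad\text{for U},\qquad\qquad p_0\le a\sqrt\delta\quad\text{for P and PL}.
$$

*Then the run is admissible and converges at least R-linearly to a point of $\{\mathbf u^\star\}\times\Phi^\star$. For U and P, these radii are optimal up to constant factors.*

*Proof.* For P and PL, let $n=q+p/\sqrt\delta$. If $n\le1$, then $q+p^2/\delta\le n$ and $\rho\le\sqrt\delta(\sqrt\delta+n)n$. Hence (14) gives

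$$n^+\le3M(\sqrt\delta+n)\,n.$$

For U, let $n=8Mq+p/\delta$ and suppose $8M\delta\le1$. Then $\rho\le\delta\big(n/(8M)+n^2\big)$, and (14) gives

$$n^+\le n/4+2Mn^2.$$

In both cases, for small $a$ and $\bar\delta$, we have $n^+\le n/2$ and $\|\phi^+-\phi\|\le Mn$. By induction, the hypotheses of Proposition 3 persist, and the iterates converge R-linearly.

For optimality, we use the examples of Theorem 2 with $\phi_0=\phi^\star=0$. For U, the start $(y,z)=(\delta,0)$ has $\mu=1$, so the first iteration is not admissible.

For P, let $\delta\le1/4$ and start at $(y,z)=(0,4\sqrt\delta)$. By (23) and (24), $\frac12<\kappa<1$ and $y^+>0$. It follows that $\phi^+>2$ and $|z^+|<1$. Thus $\Omega<0$ at the second iteration, which is not admissible. ∎

## VII. Conclusion and Future Work

We have determined the best local order of dual-regularised DDP when the stage constraints may be rank deficient. The Hessian perturbation of FilterDDP raises this order from $3/2$ to the golden ratio. The remaining loss comes from evaluating the multiplier feedback on the simulated trajectory. Evaluating it on the linearised trajectory gives quadratic convergence with dynamically feasible iterates and no constraint qualification.

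Our results concern full steps in exact arithmetic, and the constants may depend on the horizon. A regularised step need not reduce the constraint violation, so its acceptance by the filter requires a separate analysis. Numerical evaluation of rule (7b) and an extension to the interior point version of FilterDDP are further directions.
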